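\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\T{\mathrm{T}}
\def\Ir{\mathcal{R}}
\def\It{\mathcal{N}}

\begin{document}

\title{Upper and lower complexity bounds for a restarted nonlinear
conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear conjugate gradient methods acquire complexity guarantees on nonconvex
problems when they are suitably restarted. Chan--Renous-Legoubin and Royer
combine Armijo backtracking with a restart test governed by two powers $p$ and
$q$ of the gradient norm. Their bound does not depend on the formula for the
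conjugate parameter, and it is natural to ask how far it can be improved.

We prove iteration bounds for all $p,q\ge0$, on functions that are bounded below
and have a Lipschitz gradient. We treat arbitrary conjugate parameters as well
as the Fletcher--Reeves, Polak--Ribi\`ere, PRP+ and Hager--Zhang formulas. When
the backtracking factor is the reciprocal of an integer and the descent constant
of the test is below $1/2$, examples in at most four variables match every one
of these bounds in its dependence on the tolerance. The formulas have different
worst cases, and their ranking changes with $p$ and $q$. When $q>p$, the number
of non-restarted iterations is bounded independently of the tolerance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is bounded below, has a Lipschitz continuous gradient and need not be
convex. For $\epsilon\in(0,1/2)$, we measure the cost of an algorithm by the
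number of iterations that it needs, in the worst case, to reach a point with
\begin{equation}
\label{eq:eps}
\|\nabla f(x)\|\le\epsilon .
\end{equation}

For gradient descent this cost is $\cO(\epsilon^{-2})$. The exponent is
sharp~\cite{CGT}, and no deterministic first-order method has a better
dimension-free guarantee~\cite{CDHS}.

Less is known about nonlinear conjugate gradient (CG) methods, although they
perform well on some nonconvex problems~\cite{Guilty}. Their classical theory is
asymptotic~\cite{AlBaali,GN,HZ}. Das Gupta et al.~\cite{DFST} obtained
worst-case rates and unfavorable examples for two CG formulas, under strong
convexity and with exact line searches. In the nonconvex case,
$\cO(\epsilon^{-2})$ bounds are available for several safeguarded
variants~\cite{MMMC,NKA}.

Our starting point is the method of Chan--Renous-Legoubin and Royer~\cite{CR},
later extended to noisy problems~\cite{BOR}. At a point with gradient $g$, it
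keeps the conjugate direction $d$ only if $-g^\T d>\sigma\|g\|^{1+p}$ and
$\|d\|<\kappa\|g\|^q$. Otherwise it restarts along $-g$. For $q\le 1+p$,
\cite[Theorem 3.1]{CR} bounds the number of iterations by
\begin{equation}
\label{eq:CR}
\cO(\epsilon^{-2})+\cO\big(\epsilon^{-\max\{1+p,\,2(1+p-q)\}}\big),
\end{equation}
where the two terms count restarted and non-restarted iterations. The choice
$q=(1+p)/2$ with $p<1$ receives particular attention there, because it makes the
second term smaller than the first. As its authors point out, the analysis makes
no use of the way in which directions are generated. To our knowledge, neither a
formula-dependent exponent nor a lower bound above $\epsilon^{-2}$ has been
established for this method.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l||c|c|c|c}
Region & I & II & III & IV\\
 & $q>p$ & $q\le p<1$ & $q\le1\le p$ & $1<q\le p$\\
\hline\hline
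Arbitrary parameters & $2$ & $2+2(p-q)$ & $3+p-2q$ & $1+p$\\
Fletcher--Reeves & $2$ & $2$ & $4-2q$ $(*)$ & $2$\\
Polak--Ribi\`ere, PRP+ & $2$ & $2+p-q$ & $2+p-q$ & $2$\\
Hager--Zhang & $2$ & $\min\{2+2(p-q),\frac{5+p}{2}-q\}$ & $3-q$ & $2$
\end{tabular}
\caption{Exponents $E$ of the iteration complexity $\epsilon^{-E}$. The entry
$(*)$ carries an additional factor $\log(1/\epsilon)$ when $q=1<p$.}
\label{tab}
\end{table}

In this paper, we establish the orders of Table~\ref{tab}. They are upper bounds
for all values of the algorithmic parameters (Theorem~\ref{th:up}). They are
also lower bounds (Theorem~\ref{th:low}) when the backtracking factor $\theta$
is the reciprocal of an integer and $\sigma<1/2$. This covers the values
$\theta=1/2$ and $\sigma=0.01$ used in~\cite{CR}. Our examples depend on
$\epsilon$, but their Lipschitz constants and initial optimality gaps are
bounded independently of it. In region~I, which contains the choice
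$q=(1+p)/2$ with $p<1$, we show moreover that the second term of~\eqref{eq:CR}
can be replaced by $\cO(1)$, while the first cannot be improved by any choice of
conjugate parameters.

The upper bounds exploit the fact that the CG recursion cannot keep producing
the worst steps that the test and the line search allow. For the lower bounds,
we prescribe a run and then fit a function to it, in the tradition
of~\cite{Powell,CGT}. Rotationally symmetric runs were used in a similar way by
Dai~\cite{Dai}. The main additional difficulty is that backtracking must reject
every longer trial step, even though the trial points may lie very close to
later iterates.

Section~\ref{sec:ncg} describes the algorithm and Section~\ref{sec:wcc} proves
the upper bounds. Section~\ref{sec:ex} constructs the examples and interprets
the results. Section~\ref{sec:conc} concludes.

\section{Nonlinear conjugate gradient framework}
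\label{sec:ncg}

\subsection{Conjugate parameters}

A nonlinear CG method sets $x_{k+1}=x_k+\alpha_kd_k$ and
$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, where $g_k=\nabla f(x_k)$. With
$y_k=g_{k+1}-g_k$, the four formulas considered in~\cite{CR} are
\begin{gather*}
\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad
\beta_{k+1}^{PR}=\frac{g_{k+1}^\T y_k}{\|g_k\|^2},\qquad
\beta_{k+1}^{PRP+}=\max\{\beta_{k+1}^{PR},0\},\\
\beta_{k+1}^{HZ}=\frac{g_{k+1}^\T y_k}{d_k^\T y_k}
-\frac{2\|y_k\|^2\,g_{k+1}^\T d_k}{(d_k^\T y_k)^2}.
\end{gather*}
If $d_k^\T y_k=0$, the HZ variant is restarted. The first row of
Table~\ref{tab} refers to the worst case over all real sequences $\{\beta_k\}$.

\subsection{The restarted method}

\begin{algorithm}[ht]
\caption{Restarted nonlinear CG~\cite{CR}}
\label{alg}
\begin{algorithmic}
\STATE \emph{Inputs:} $x_0$, $\eta,\theta\in(0,1)$, $\sigma\in(0,1]$,
$\kappa\ge1$, $p,q\ge0$. Let $d_0=-g_0$.
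\FOR{$k=0,1,2,\dots$}
\STATE Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with
$f(x_k+\alpha d_k)<f(x_k)+\eta\alpha g_k^\T d_k$.
\STATE Let $x_{k+1}=x_k+\alpha_kd_k$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$.
\STATE Replace $d_{k+1}$ by $-g_{k+1}$ unless
\begin{equation}
\label{eq:test}
-g_{k+1}^\T d_{k+1}>\sigma\|g_{k+1}\|^{1+p}\quad\mbox{and}\quad
\|d_{k+1}\|<\kappa\|g_{k+1}\|^q.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is stated as Algorithm~\ref{alg}. Let $\It$ be the set of indices
$k\ge1$ at which the conjugate direction is kept. The remaining indices,
including $0$, form the set $\Ir$ of restarted iterations. We write
\begin{gather*}
\gamma_k=\|g_k\|,\qquad \delta_k=\|d_k\|,\qquad m_k=-g_k^\T d_k,\\
a_k=m_k/\delta_k,\qquad \ell_k=\alpha_k\delta_k,\qquad D_k=f(x_k)-f(x_{k+1}).
\end{gather*}
Thus $a_k\in(0,\gamma_k]$ is the slope along the search direction, $\ell_k$ is
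the length of the step and $D_k$ is the decrease. We also set
$\bar p=\min\{p,1\}$ and $\bar q=\min\{q,1\}$.

\section{Complexity analysis}
\label{sec:wcc}

\subsection{Decrease lemmas}

We work under the assumptions of~\cite{CR}.

\begin{assumption}
\label{as:L}
The function $f$ is differentiable on $\R^n$ and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{as:D}
We have $f(x_0)-\inf f\le\Delta<\infty$.
\end{assumption}

Both hold throughout this section. We write $X\lesssim Y$ or $X=\cO(Y)$ when
$X\le CY$ for a constant $C>0$ that depends only on $L$, $\Delta$ and the
parameters $\eta,\theta,\sigma,\kappa,p,q$. We write $X\asymp Y$ when
$X\lesssim Y\lesssim X$. We fix $K$ such that $\gamma_k>\epsilon$ for all $k<K$,
and all indices below are smaller than $K$.

The first lemma is essentially the one-step analysis of~\cite[Section 3.1]{CR}.

\begin{lemma}
\label{le:basic}
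For any choice of conjugate parameters, the following hold.
\begin{enumerate}
\item[(i)] $\gamma_k\lesssim1$ and $\delta_k\lesssim\gamma_k^{\bar q}$. If
$q\le p$, then $a_k\gtrsim\gamma_k^{1+p-\bar q}$.
\item[(ii)] Either $\alpha_k=1$ or $\ell_k\gtrsim a_k$. Moreover,
$D_k>\eta a_k\ell_k\gtrsim\min\{m_k,a_k^2\}$.
\item[(iii)] If $m_k\ge\gamma_k^2/4$, then
$D_k\gtrsim a_k^2\gtrsim\epsilon^{4-2\bar q}$.
\item[(iv)] There are $\cO(\epsilon^{-2})$ restarted iterations. For any $c>0$,
there are $\cO(c^{-2-2p})$ iterations with $\gamma_k\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The method is monotone, so $\gamma_k^2\le2L(f(x_k)-\inf f)\le2L\Delta$. The rest
of~(i) follows from~\eqref{eq:test} if $k\in\It$, and from
$a_k=\delta_k=\gamma_k$ if $k\in\Ir$.

Since $f(x_k+\alpha d_k)\le f(x_k)-\alpha m_k+L\alpha^2\delta_k^2/2$, a rejected
stepsize is at least $2(1-\eta)m_k/(L\delta_k^2)$. This gives~(ii). Under the
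hypothesis of~(iii), we have $m_k\ge a_k^2/4$ and
$a_k\gtrsim\gamma_k^{2-\bar q}$, so (iii) follows. Finally, (i) and (ii) give
$D_k\gtrsim\gamma_k^2$ on $\Ir$ and $D_k\gtrsim\gamma_k^{2+2p}$ for every $k$.
As $\sum_kD_k\le\Delta$, we obtain~(iv).
\end{proof}

The remaining lemmas relate consecutive iterations. The first uses only the form
of the recursion.

\begin{lemma}
\label{le:any}
If $p\ge\max\{1,q\}$, then $D_k+D_{k+1}\gtrsim\epsilon^{3+p-2\bar q}$ for any
choice of $\beta_{k+1}$.
\end{lemma}

\begin{proof}
If $\alpha_k=1$, then $D_k>\eta m_k\gtrsim\epsilon^{1+p}$. If
$m_{k+1}\ge\gamma_{k+1}^2/2$, then $D_{k+1}\gtrsim\epsilon^{4-2\bar q}$. Either
bound suffices. In the remaining case, $k+1\in\It$ and $a_k\lesssim\ell_k$, so
\[
\tfrac12\gamma_{k+1}^2<\gamma_{k+1}^2-m_{k+1}=\beta_{k+1}g_{k+1}^\T d_k
\le(\delta_{k+1}+\gamma_{k+1})(a_k+L\ell_k)\lesssim\gamma_{k+1}^{\bar q}\ell_k .
\]
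Hence $\ell_k\gtrsim\epsilon^{2-\bar q}$ and
$D_k>\eta a_k\ell_k\gtrsim\epsilon^{3+p-2\bar q}$.
\end{proof}

After a short step, the PR direction is close to the negative gradient. This is
the mechanism behind Property~$(*)$ of Gilbert and Nocedal~\cite{GN}, which we
use in the following quantitative form.

\begin{lemma}
\label{le:PR}
Let $q\le\bar p$ and $C_k=\max\{1,\delta_k/\gamma_k\}$. With the PR or PRP+
formula,
\[
D_k+D_{k+1}\gtrsim\epsilon^{2+p-q}\,C_{k+1}/C_k .
\]
\end{lemma}

\begin{proof}
Let $b=\|d_{k+1}+g_{k+1}\|/\gamma_{k+1}$. Whether or not a restart occurs,
$b\le L\ell_kC_k/\gamma_k$ and $C_{k+1}\le1+b$. If $b\le1/2$, then
$m_{k+1}\ge\gamma_{k+1}^2/2$ and $a_{k+1}\ge\gamma_{k+1}/3$. Thus
$D_{k+1}\gtrsim\epsilon^2$, while $C_{k+1}/C_k\le3/2$. If $b>1/2$, then
$C_{k+1}\le3b$, so $D_k>\eta a_k\ell_k\gtrsim a_k\gamma_kC_{k+1}/C_k$. We
conclude by Lemma~\ref{le:basic}(i).
\end{proof}

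For FR, we build a potential from a classical identity (see~\cite{AlBaali}). Let
$t_k=\delta_k^2/\gamma_k^4$. If $k\in\It$, then
$d_{k-1}/\gamma_{k-1}^2=(d_k+g_k)/\gamma_k^2$, and taking squared norms gives
\begin{equation}
\label{eq:FR}
t_k-t_{k-1}=(2m_k-\gamma_k^2)/\gamma_k^4 .
\end{equation}

\begin{lemma}
\label{le:FR}
Let $q<1$, $\xi=(1-q)/(2-q)$ and $T_k=1+t_k$. With the FR formula, we have for
$k\ge1$
\[
T_{k-1}^\xi-T_k^\xi\gtrsim1\quad\mbox{if } m_k\le\gamma_k^2/4,\qquad
T_k^\xi-T_{k-1}^\xi\lesssim\epsilon^{2q-4}D_k\quad\mbox{otherwise.}
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:basic}(i), $T_k\lesssim\gamma_k^{2q-4}$. Therefore
$T_k^{1-\xi}\lesssim\gamma_k^{-2}$ and $T_k^\xi\lesssim\gamma_k^{2q-2}$.

If $m_k\le\gamma_k^2/4$, then $k\in\It$, and~\eqref{eq:FR} gives
$T_{k-1}\ge T_k(1+cT_k^{-\xi})$ for a constant $c>0$. By concavity and
$T_k^{-\xi}\le1$,
\[
T_{k-1}^\xi-T_k^\xi\ge T_k^\xi\big[(1+cT_k^{-\xi})^\xi-1\big]\ge(1+c)^\xi-1 .
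\]
In the other case we use $t_k-t_{k-1}\le t_ka_k^2/\gamma_k^2$. This is clear on
$\Ir$, and on $\It$ it follows from~\eqref{eq:FR} and
$2m_k-\gamma_k^2\le m_k^2/\gamma_k^2$. Hence
$(T_{k-1}/T_k)^\xi\ge1-a_k^2/\gamma_k^2$, and Lemma~\ref{le:basic}(iii) gives
$T_k^\xi-T_{k-1}^\xi\le T_k^\xi a_k^2/\gamma_k^2\lesssim\epsilon^{2q-4}D_k$.
\end{proof}

For HZ, the slope itself serves as a potential. Set $e=d_k/\delta_k$ and
$a'=-g_{k+1}^\T e$. Then $e^\T y_k=a_k-a'$ and
\begin{equation}
\label{eq:HZ}
\beta_{k+1}^{HZ}\delta_k=\frac{g_{k+1}^\T y_k}{a_k-a'}
+\frac{2a'\|y_k\|^2}{(a_k-a')^2}.
\end{equation}
The first assertion below is due to Hager and Zhang~\cite{HZ}.

\begin{lemma}
\label{le:HZ}
With the HZ formula, $m_k\ge\frac78\gamma_k^2$ for all $k$. If $q\le\bar p$,
there are constants $c,C>0$ such that $a_{k+1}<\epsilon/2$ implies
\[
a_{k+1}-a_k\ge c\,\epsilon^{2-q}-C\epsilon^{-(1+\bar p)/2}D_k .
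\]
\end{lemma}

\begin{proof}
Only $k+1\in\It$ needs consideration. We drop the index $k+1$, and set
$B=\beta\delta_k$, $\lambda=\|y_k\|/|a_k-a'|$ and $s=\lambda|a'|$.
By~\eqref{eq:HZ}, $|B-2\lambda^2a'|\le\lambda\gamma$. Thus
\[
m=\gamma^2+Ba'\ge\gamma^2-s\gamma+2s^2\ge\max\{\tfrac78\gamma^2,\tfrac74s^2\},
\qquad |B|\le\lambda(\gamma+2s)\le3\lambda\sqrt m .
\]
Now let $a<\epsilon/2$, so that $a<\gamma/2$. Taking the inner product of
$d=-g+Be$ with $d/\delta$ gives $\delta\le a+|B|$. Hence
$a|B|\ge m-\gamma^2/4\ge m/2$. On the other hand,
$|Ba'|=|m-\gamma^2|\le m-\frac34\gamma^2$. Since
$|B|\le\delta+\gamma\lesssim\gamma^q$, we obtain
\[
a-|a'|\ge\frac{\gamma^2}{2|B|}\gtrsim\epsilon^{2-q},\qquad
|a_k-a'|=\frac{\|y_k\|}{\lambda}\le\frac{3L\ell_k\sqrt m}{|B|}
\le\frac{6L\ell_k\,a}{\sqrt m}.
\]
Moreover, $m\gtrsim\max\{\gamma^2,\gamma^{1+p}\}\ge\epsilon^{1+\bar p}$. If
$a\le2a_k$, then $\ell_ka\lesssim D_k$, and the two estimates give the result.
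If $a>2a_k$, then $a-a_k>a/2\gtrsim\epsilon^{2-q}$.
\end{proof}

\subsection{Main results}

\begin{theorem}
\label{th:up}
Let Assumptions~\ref{as:L} and~\ref{as:D} hold, and let $E$ be given by
Table~\ref{tab}. Algorithm~\ref{alg} reaches a point satisfying~\eqref{eq:eps}
within $\cO(\epsilon^{-E})$ iterations, except for FR with $q=1<p$, where the
bound is $\cO(\epsilon^{-2}\log(1/\epsilon))$. If $q>p$, only $\cO(1)$ of these
iterations are non-restarted.
\end{theorem}

\begin{proof}
We use Lemma~\ref{le:basic}(iv) and $\sum_kD_k\le\Delta$ repeatedly.

\emph{Region I.} For $k\in\It$, we have
$\sigma\gamma_k^{1+p}<m_k\le\gamma_k\delta_k<\kappa\gamma_k^{1+q}$, so that
\begin{equation}
\label{eq:thr}
\gamma_k>(\sigma/\kappa)^{1/(q-p)} .
\end{equation}
There are $\cO(1)$ such iterations, and hence $K\lesssim\epsilon^{-2}$.

\emph{Arbitrary parameters.} In region II, Lemma~\ref{le:basic} gives
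$D_k\gtrsim\epsilon^{2+2(p-q)}$, which recovers~\eqref{eq:CR}. In regions III
and IV, we sum the inequality of Lemma~\ref{le:any}.

\emph{The four formulas in region IV.} With HZ, $k\in\It$ implies
$\frac78\gamma_k\le\delta_k<\kappa\gamma_k^q$, so $\gamma_k\gtrsim1$. With the
other formulas, $\gamma_{k+1}\le\gamma_k+L\delta_k\lesssim\gamma_k$ gives
$|\beta_{k+1}|\lesssim\gamma_{k+1}/\gamma_k$. If $k,k+1\in\It$, then
\[
\gamma_{k+1}\le\delta_{k+1}+|\beta_{k+1}|\delta_k
\lesssim\gamma_{k+1}\gamma_k^{q-1},
\]
and again $\gamma_k\gtrsim1$. In both cases, all but $\cO(1)$ non-restarted
iterations are followed by a restarted one, so $K\lesssim\epsilon^{-2}$.

\emph{PR and PRP+ in regions II and III.} We have $C_0=1\le C_{K-1}$. The
inequality between arithmetic and geometric means therefore gives
$\sum_{k=0}^{K-2}C_{k+1}/C_k\ge K-1$. It remains to sum the inequality of
Lemma~\ref{le:PR}.

\emph{FR in region II.} Suppose that $k-1\in\Ir$ and $k\in\It$. Then
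$\gamma_k\le(1+L)\gamma_{k-1}$, so
$\sigma\gamma_k^p<\delta_k\le\gamma_k+\gamma_k^2/\gamma_{k-1}\le(2+L)\gamma_k$.
Thus
\begin{equation}
\label{eq:absorb}
k-1\in\Ir,\ k\in\It\quad\Longrightarrow\quad
\gamma_k>\hat\gamma:=\big(\sigma/(2+L)\big)^{1/(1-p)} .
\end{equation}
Consider the maximal blocks of consecutive indices $k\in\It$ with
$\gamma_k\le\hat\gamma$. By~\eqref{eq:absorb}, each block is preceded by an
index whose gradient norm exceeds $\hat\gamma$, so there are $\cO(1)$ blocks.
Within a block, $m_k\ge\gamma_k^2$, and~\eqref{eq:FR} gives
$t_k-t_{k-1}\ge\gamma_k^{-2}\gtrsim\sqrt{t_k}$. Hence
$\sqrt{t_k}-\sqrt{t_{k-1}}\gtrsim1$. Since $\sqrt{t_k}\lesssim\epsilon^{-2}$,
every block has length $\cO(\epsilon^{-2})$.

\emph{FR in region III.} By Lemma~\ref{le:basic}(iii), there are
$\cO(\epsilon^{2q-4})$ indices with $m_k>\gamma_k^2/4$. If $q<1$, summing the
inequalities of Lemma~\ref{le:FR} shows that the number of other indices is
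$\cO(T_0^\xi+\epsilon^{2q-4}\Delta)=\cO(\epsilon^{2q-4})$. If $q=1$, then
$1\le T_k\lesssim\gamma_k^{-2}\le\epsilon^{-2}$. By~\eqref{eq:FR},
$m_k\le\gamma_k^2/4$ then implies $T_{k-1}\ge(1+c)T_k$ for a constant $c>0$.
This can happen only $\cO(\log(1/\epsilon))$ times in a row. If $p=q=1$, the
bound for arbitrary parameters applies and there is no logarithm.

\emph{HZ in regions II and III.} By Lemma~\ref{le:basic}(iii), there are
$\cO(\epsilon^{-2})$ indices with $a_k\ge\epsilon/2$. Let
$\psi_k=\min\{a_k,\epsilon/2\}$. Then $\psi_{k+1}-\psi_k$ is nonnegative if
$a_{k+1}\ge\epsilon/2$, and is at least $a_{k+1}-a_k$ otherwise. By
Lemma~\ref{le:HZ}, the number $K'$ of indices with $a_k<\epsilon/2$ satisfies
\[
c\,\epsilon^{2-q}K'\le\epsilon/2+C\epsilon^{-(1+\bar p)/2}\Delta .
\]
This gives the exponent $(5+\bar p)/2-q$, which is at least $2$. In region II we
take its minimum with the exponent for arbitrary parameters.
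\end{proof}

\begin{corollary}
\label{co:evals}
Under the same assumptions, the number of function evaluations is at most
$\cO(\log(1/\epsilon))$ times the bound of Theorem~\ref{th:up}.
\end{corollary}

\begin{proof}
Lemma~\ref{le:basic} gives
$\alpha_k\gtrsim\min\{1,m_k/\delta_k^2\}\gtrsim\epsilon^{1+p}$.
\end{proof}

\section{Worst-case examples}
\label{sec:ex}

Throughout this section, we restrict two of the parameters.

\begin{assumption}
\label{as:par}
The number $\nu=1/\theta$ is an integer, and $\sigma<1/2$.
\end{assumption}

Constants now depend only on the algorithmic parameters. The tolerance
$\epsilon$ is small enough in terms of these parameters, and $o(\cdot)$ refers
to $\epsilon\to0$. An \emph{example of length $K$} is a $C^\infty$ function with
a starting point, such that Assumptions~\ref{as:L} and~\ref{as:D} hold with
$L,\Delta\lesssim1$ and the first $K$ iterates of Algorithm~\ref{alg}
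violate~\eqref{eq:eps}. In the case of arbitrary parameters, an example also
specifies $\{\beta_k\}$.

\subsection{Examples in one variable}

Our first example is a regression problem with a single data point and the
smoothed biweight loss $\phi(t)=t^2/(1+t^2)$ used in~\cite{Guilty,CR}.

\begin{lemma}
\label{le:1d}
\begin{enumerate}
\item[(i)] The function $f(x)=\phi(3\epsilon x-1)$ with $x_0=0$ is an example of
length $\gtrsim\epsilon^{-2}$ in each of the following cases: for every sequence
$\{\beta_k\}$ if $q>p$ or $q\ge1$; for FR if $p<1$; for PR, PRP+ and HZ with any
$p,q$.
\item[(ii)] If $1\le q\le p$, there is an example of length
$\gtrsim\epsilon^{-(1+p)}$ on $\R$ for arbitrary parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0\le f\le1$, $|f'|\le3\epsilon$ and $|f''|\le18\epsilon^2\le1/4$.
Moreover, $f'\le-3\epsilon/2$ on $[0,1/(6\epsilon)]$. Since $\alpha_k\le1$, it
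suffices to show that $\delta_k\lesssim\gamma_k$. For $q\ge1$, this follows
from~\eqref{eq:test}. For $q>p$, and for FR with $p<1$, all iterations are
restarted, by~\eqref{eq:thr} and~\eqref{eq:absorb} respectively. For PR and
PRP+, $\delta_{k+1}/\gamma_{k+1}\le1+\frac14(\delta_k/\gamma_k)^2\le2$ by
induction. In one variable, the HZ direction is $-2g_{k+1}$.

(ii) Let $f(x)=\psi(\epsilon x)$ and $x_0=0$, where $\psi$ is smooth, compactly
supported and equal to $-2t$ for $t\in[0,1]$. While $x_k\le1/\epsilon$, choose
$\beta_k$ so that $d_k=\frac12(2\epsilon)^p$ for $k\ge1$. These directions
satisfy~\eqref{eq:test}, and crossing $[0,1/\epsilon]$ takes
$\gtrsim\epsilon^{-(1+p)}$ iterations.
\end{proof}

\subsection{An interpolation lemma}

\begin{lemma}
\label{le:interp}
Consider a finite sequence of at least two points $x_k\in\R^n$ with increasing
first coordinates $z_k$. Let $h_k=z_{k+1}-z_k$ and $r_k=\min_{j\ne k}|z_j-z_k|$.
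Suppose that $f_k\in\R$ and $v_k\in\R^n$ satisfy
\[
h_k\lesssim1,\qquad|f_k|\lesssim1,\qquad|f_k-f_{k+1}|\lesssim h_k^2,\qquad
\|v_k\|\lesssim r_k .
\]
Then there is $F\in C^\infty(\R^n)$ with $|F|\lesssim1$,
$\|\nabla^2F\|\lesssim1$, $F(x_k)=f_k$ and $\nabla F(x_k)=v_k$. In addition, at
a point $x$ with first coordinate $z$,
\begin{align}
F(x)&=f_j&&\mbox{if }z_j+\theta h_j\le z\le z_{j+1}-\theta h_j,\label{eq:gap}\\
F(x)&\ge f_j+\min\{0,v_j^\T(x-x_j)\}&&\mbox{if }z=z_j.\label{eq:node}
\end{align}
\end{lemma}

\begin{proof}
Fix a smooth $S:\R\to[0,1]$ equal to $0$ on $(-\infty,1-\theta]$ and to $1$ on
$[1,\infty)$. With $k_0$ the first index, set
\[
F(x)=f_{k_0}+\sum_k(f_{k+1}-f_k)S\Big(\frac{z-z_k}{h_k}\Big)
+\sum_k\Big[1-S\Big(\frac{\|x-x_k\|}{\theta r_k}\Big)\Big]v_k^\T(x-x_k).
\]
The terms of the first sum vary on disjoint slabs. Those of the second vanish
outside disjoint open balls of radii $\theta r_k\le r_k/2$. For each fixed
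$i\ge1$, it follows that
\begin{equation}
\label{eq:der}
\|\nabla^iF\|\lesssim\max_k|f_k-f_{k+1}|h_k^{-i}+\max_k\|v_k\|r_k^{1-i}.
\end{equation}
The other properties can be read off the formula.
\end{proof}

\subsection{Examples in four variables}
\label{subsec:helix}

In this subsection $q<\bar p$, and also $p\ge1$ in the case of FR. All conjugate
parameters will be positive, so that PR and PRP+ coincide. We proceed in three
steps: we build a steady regime of gradients and directions, we reach it from a
gradient step, and we fit a function.

Let $A=20\epsilon$, and choose $Z\in[A^q/4,A^q/2]$ such that $\sqrt2Z/A$ is an
integer. Let
\[
m=\begin{cases}
(3A)^{1+p}&\mbox{for arbitrary parameters and PR,}\\
A^2/2&\mbox{for FR,}\\
R(3A)^{1+\bar p}&\mbox{for HZ,}
\end{cases}
\]
where $R\ge5$ is an absolute constant fixed in Lemma~\ref{le:launch}. In all
cases,
\begin{equation}
\label{eq:scales}
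A=o(Z),\qquad(m+A^2)/Z\lesssim\epsilon^{1+\bar p-q}=o(A).
\end{equation}
Given $V\in[0,2A]$, define $b\in[-\frac12,\frac12]$ by
\begin{equation}
\label{eq:b}
m=2bZ^2+\frac{A^2}{2}+\frac{V^2}{2-b}.
\end{equation}
The right-hand side increases with $b$. By~\eqref{eq:scales}, there is a unique
solution. It is continuous in $V$ and satisfies $|b|Z\lesssim(m+A^2)/Z$. Put
$\beta=1-b=1+o(1)$, and let $\zeta$ be a complex number of modulus one with
$\beta|\zeta-1|^2Z^2=A^2$. We identify $\R^4$ with
$\R\times\mathbb{C}\times\R$, with coordinates $(z,w,u)$. For $k\ge0$, set
\begin{equation}
\label{eq:helix}
d_k=\Big(Z,\ Z\zeta^k,\ \frac{(-1)^kV}{1+\beta}\Big),\qquad
g_k=\big(-bZ,\ (\beta\bar\zeta-1)Z\zeta^k,\ -(-1)^kV\big).
\end{equation}
Then $d_{k+1}=-g_{k+1}+\beta d_k$. The amplitude $V$ serves to match the
formula.

\begin{lemma}
\label{le:steady}
The vectors~\eqref{eq:helix} satisfy~\eqref{eq:test}, with $m_k=m$ and a common
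gradient norm $\gamma\in[A,3A]$. One can choose $V$ so that $\beta$ is the value
of the formula under consideration. Specifically, $V=0$ for arbitrary parameters
and FR, $V\lesssim\epsilon$ for PR, and $V\lesssim\epsilon^{(3-\bar p)/2}$ for
HZ.
\end{lemma}

\begin{proof}
We have $1-\beta\,\mathrm{Re}\,\zeta=b+A^2/(2Z^2)$ and
$|\beta\bar\zeta-1|^2=b^2+A^2/Z^2$. Hence $m_k=m$ by~\eqref{eq:b}, and
\[
\gamma^2=2b^2Z^2+A^2+V^2=A^2+V^2+o(A^2),\qquad
\|y_k\|^2=4V^2+|\zeta-1|^2(b^2Z^2+A^2).
\]
The last term is $\cO(A^4/Z^2)$. Next,
$\delta_k^2\le2Z^2+4A^2<A^{2q}\le\gamma^{2q}$. For FR, the choice $V=0$ gives
$b=0$ and $\gamma=A$. Thus $\beta=\beta^{FR}=1$ and
$m=\gamma^2/2>\sigma\gamma^{1+p}$. In the other cases, $m\ge\gamma^{1+p}$. This
proves~\eqref{eq:test}.

As the gradients have equal norms, $g_{k+1}^\T y_k=\|y_k\|^2/2$. Therefore
$\beta^{PR}$ is $o(1)$ at $V=0$ and $8/5+o(1)$ at $V=2A$. It equals $\beta$ at
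some intermediate value.

For HZ, the recursion gives $g_{k+1}^\T d_k=(\gamma^2-m)/\beta$ and
$d_k^\T y_k=(\gamma^2-bm)/\beta$. Here $bm=o(A^2)$ by~\eqref{eq:scales}, and
$m\ge5\gamma^2$. Thus
\[
\frac{\beta^{HZ}}{\beta}=\|y_k\|^2\,\frac{4m-3\gamma^2-bm}{2(\gamma^2-bm)^2}
\asymp\frac{m\|y_k\|^2}{A^4}.
\]
This ratio is $\cO(m/Z^2)=o(1)$ at $V=0$. It exceeds $1$ at $V=2A$, where
$\|y_k\|\ge\gamma$. It therefore equals $1$ for some $V$, and for this value
$4V^2\le\|y_k\|^2\lesssim A^4/m\lesssim\epsilon^{3-\bar p}$.
\end{proof}

We fix this value of $V$. Since the algorithm starts with a gradient step, we
extend the sequence backwards to negative indices.

\begin{lemma}
\label{le:launch}
There are $N\ge1$ and vectors $g_k,d_k\in\R^4$, $-N\le k<0$, with the following
properties.
\begin{enumerate}
\item[(a)] $d_{-N}=-g_{-N}$. For $-N<k\le0$, the pair $(g_k,d_k)$
satisfies~\eqref{eq:test}, and $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k>0$ given
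by the formula under consideration.
\item[(b)] For $k<0$, $\epsilon<\gamma_k\lesssim\delta_k\lesssim1$ and
$\gamma_{k+1}\lesssim\delta_k$. Moreover, $\delta_{-1}\gtrsim Z$ and
$\sum_{k<0}m_k\lesssim1$.
\item[(c)] For $k<0$, the angle between $d_k$ and $d_0$ is at most $\pi/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) holds and $\gamma_k<\delta_k$, the angle between $d_{k-1}$ and $d_k$ is
at most $\arcsin(\gamma_k/\delta_k)\le2\gamma_k/\delta_k$. We use this to
check~(c).

For arbitrary parameters, take $N=1$ and $d_{-1}=-g_{-1}=d_0+g_0$. For FR, take
$N=\sqrt2Z/A$, $g_k=-(d_0+g_0)/N$ and $d_k=-(k+N+1)g_k$. Then $\gamma_k=A$,
$m_k\ge A^2$, $\delta_k\le\delta_0$ and $\sum_{k<0}m_k\le2Z^2$. In both cases
$\beta_k=1$, and the only change of direction is by an angle $o(1)$. Thus
(a)--(c) hold.

For PR and HZ we proceed one step at a time. Given $(g_{k+1},d_{k+1})$, let
\[
B=\|d_{k+1}+g_{k+1}\|,\qquad e=\frac{d_{k+1}+g_{k+1}}{B},\qquad
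a'=-g_{k+1}^\T e=\frac{m_{k+1}-\gamma_{k+1}^2}{B}.
\]
For prescribed values of $\gamma_k$, $\delta_k$ and $a_k\le\gamma_k$, we take
$d_k=\delta_ke$ and $g_k=-a_ke+(\gamma_k^2-a_k^2)^{1/2}e'$, where $e'$ is a unit
vector orthogonal to $e$. The recursion holds exactly when
$\beta_{k+1}\delta_k=B$. As $e'$ varies over a connected sphere,
\begin{equation}
\label{eq:range}
g_k^\T g_{k+1}\ \mbox{ takes every value within }\
\sqrt{(\gamma_k^2-a_k^2)(\gamma_{k+1}^2-a'^2)}\ \mbox{ of }\ a_ka'.
\end{equation}
At the index $-N$, we take instead $d_{-N}=-g_{-N}=se$ for a suitable $s>0$.

\emph{PR.} Let $\lambda=9/10$, and let $\gamma_*>0$ be a small constant.
Prescribe
\[
(\gamma_k,\delta_k,m_k)=(\lambda^k\gamma,\ \lambda^{qk}\delta_0,\
\lambda^{(1+p)k}m),\qquad -N<k\le0,
\]
where $N$ is the largest integer with $\gamma_{1-N}\le\gamma_*$. The ratios
$\delta_k/\gamma_k^q\asymp1$ and $m_k/\gamma_k^{1+p}\asymp1$ do not depend on
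$k$, so~\eqref{eq:test} persists. Since $q<\bar p$, the quantities
$\sum_{k>-N}\gamma_k/\delta_k$, $a_k/\gamma_k$ and $|a'|/\gamma_{k+1}$ tend to
zero with $\gamma_*$, uniformly in $k$ and $\epsilon$. In this limit,
$B/\delta_k\to\lambda^q\in[0.9,1]$. By~\eqref{eq:range}, the attainable values
of $\beta^{PR}_{k+1}=\lambda^2-g_k^\T g_{k+1}/\gamma_k^2$ form an interval that
tends to $[-0.09,1.71]$. We can therefore fix $\gamma_*$ so that all these steps
are possible and (c) holds.

At the index $-N$, we need $(\gamma_{1-N}^2-sa')/s=B$, that is,
\begin{equation}
\label{eq:s}
s=\gamma_{1-N}^2/(B+a').
\end{equation}
This gives $s\asymp1$, because $\gamma_{1-N}\in(\lambda\gamma_*,\gamma_*]$.
Property (b) follows, since the other $m_k$ form a geometric sequence.

\emph{HZ.} Let $M=m/\gamma^2\ge R$. Prescribe $\gamma_k=\gamma$,
$a_k=(1+M^{-1/2})^{-k}a_0$ and $\delta_k=m/a_k$ for $-N<k\le0$, where $N$ is the
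largest integer with $a_{1-N}\le\gamma/10$. We have $N\ge2$, since
$a_0=o(\gamma)$. Condition~\eqref{eq:test} persists because $m_k=m$ and
$\delta_k\le\delta_0$.

The error terms below may have either sign, and involve only absolute constants.
From $B^2=\delta_{k+1}^2-2m+\gamma^2$ and $m/\delta_{k+1}^2\le1/(100M)$, we get
\[
B=\frac{M\gamma^2}{a_{k+1}}\big(1+\cO(M^{-1})\big),\qquad
a'=a_{k+1}\big(1+\cO(M^{-1})\big).
\]
Hence $a_k-a'=a_{k+1}M^{-1/2}(1+\cO(M^{-1/2}))$, and~\eqref{eq:HZ} becomes
\[
\beta^{HZ}_{k+1}\delta_k
=\|y_k\|^2\Big[\frac1{2(a_k-a')}+\frac{2a'}{(a_k-a')^2}\Big]
=\frac{2M\|y_k\|^2}{a_{k+1}}\big(1+\cO(M^{-1/2})\big).
\]
The bracket does not depend on $e'$. The recursion thus prescribes a value
$\|y_k\|^2=\frac12\gamma^2(1+\cO(M^{-1/2}))$, which is attainable
by~\eqref{eq:range} if $R$ is large. Also,
$\sum_{k>-N}\gamma/\delta_k\le(1+\sqrt M)/(10M)$, which gives (c) for large $R$.

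At the index $-N$, we have $\gamma/20<a'<\gamma/5$ for large $R$, and
$\|y_{-N}\|^2=\gamma^2-2sa'+s^2$. With $a_{-N}=s$, the right-hand side
of~\eqref{eq:HZ} tends to $+\infty$ as $s\downarrow a'$. At $s=2a'$, it is at
most $3\gamma^2/a'<(M-1)\gamma^2/a'=B$. Some $s\in(a',2a')$ is therefore
suitable, and it satisfies $s\asymp\gamma$ and $s>\gamma/20\ge\epsilon$.
Finally, $N\lesssim\sqrt M\log(1/\epsilon)$, so
$Nm\lesssim\epsilon^{(1+3\bar p)/2}\log(1/\epsilon)\lesssim1$. This proves~(b).
\end{proof}

It remains to make the line search select short steps. Two devices achieve this.
A convex quadratic in $w$ raises the function at the trial points. Alternating
between two stepsizes ensures that the oscillation in $u$ never lowers it there.

\begin{lemma}
\label{le:fit}
There is an example on $\R^4$ of length at least $Z/(hm)$, where
$h\asymp(m+A^2)/Z+V$. At least $Z/(hm)$ of its iterations use
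$\gtrsim\log(1/\epsilon)$ function evaluations each.
\end{lemma}

\begin{proof}
\emph{The iterates.} Let $\alpha$ be the largest power of $\theta$ such that
$h:=\alpha Z\le(m+A^2)/Z+V$. Then $h\lesssim A$ and
$\alpha\lesssim\epsilon^{1-q}$. Let $K=\lceil1/(\alpha m)\rceil$, and note that
$K\ge1/\alpha$. We prescribe $\alpha_k=1$ for $k<0$. For $k\ge0$, we prescribe
$\alpha_k=\alpha$ if $k$ is even and $\alpha_k=\nu\alpha$ if $k$ is odd. Put
$\alpha_\pm=(\nu\pm1)\alpha/2$. Define $x_k=(z_k,w_k,u_k)$ for $-N\le k\le2K$ by
$x_{k+1}=x_k+\alpha_kd_k$, placing $x_0$ so that $z_0=u_0=0$ and
\[
w_k=Z\zeta^k\Big[\frac{\alpha_+}{\zeta-1}+\frac{(-1)^k\alpha_-}{\zeta+1}\Big],
\qquad k\ge0 .
\]
This is consistent, as it gives
$w_{k+1}-w_k=(\alpha_+-(-1)^k\alpha_-)Z\zeta^k=\alpha_kZ\zeta^k$. Since
$(\zeta-1)/(\zeta+1)$ is imaginary, $\rho=|w_k|$ is independent of $k\ge0$.
Moreover, $\rho\lesssim hZ/A\lesssim Z$.

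The angle between $d_0$ and the $z$-axis is $\pi/4+o(1)$. By
Lemma~\ref{le:launch}(c), $h_k=z_{k+1}-z_k\in[\delta_k/3,\delta_k]$ for $k<0$.
For $k\ge0$, we have $h_k\in\{h,\nu h\}$.

\emph{The function.} Choose constants $c_1,c_2>0$ with $\rho+Z\le c_1Z$ and
$z_{-1}\le-c_2Z$. Fix a smooth cutoff $\chi(z,w)\in[0,1]$ with bounded
derivatives, equal to $1$ if $z\ge0$ and $|w|\le c_1$, and to $0$ if $z\le-c_2$
or $|w|\ge2c_1$. Set
\[
H(x)=\frac\mu2\big(|w|^2-\rho^2\big)\,\chi(z/Z,w/Z),\qquad
\mu=\frac{A^2}{\alpha_+Z^2}\le\frac{A^2}{hZ}\lesssim1 .
\]
Then $|H|\lesssim1$, $\|\nabla^2H\|\lesssim1$ and $H(x_k)=0$ for all $k$. Let
$v_k=g_k-\nabla H(x_k)$, so that $v_k=g_k$ for $k<0$. For $k\ge0$, the identity
$\mu\alpha_+/(\zeta-1)=\beta(\bar\zeta-1)$ gives
\begin{equation}
\label{eq:v}
v_k=\big(-bZ,\ \omega_k,\ -(-1)^kV\big),\qquad
|\omega_k|\le|b|Z+A^2/Z=o(A).
\end{equation}
In particular, $\|v_k\|\lesssim h$. Let $\eta'=\eta+\min\{1,A^2/(8m)\}$, and put
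\[
f_k=-\eta'mz_k/Z\quad(k\ge0),\qquad f_k=f_{k+1}+m_k\quad(k<0).
\]
These data satisfy the hypotheses of Lemma~\ref{le:interp}. For $k\ge0$, this
follows from $r_k\asymp h$, $m/Z\lesssim h$ and $K\alpha m\lesssim1$. For $k<0$,
it follows from Lemma~\ref{le:launch}(b) and $m_k\le\gamma_k\delta_k$. Let $F$
be the resulting function, and let $f=F+H$. Then $f(x_k)=f_k$ and
$\nabla f(x_k)=g_k$. Every prescribed stepsize satisfies the Armijo condition,
since $\eta<\min\{1,\eta'\}$.

\emph{Rejection of longer steps.} Let $0\le k<K$, let $s\in[\nu\alpha_k,1]$ be a
power of $\theta$, and let $x=(z,w,u)=x_k+sd_k$. As a polynomial in $s$, the
quantity $|w|^2-\rho^2$ has leading term $Z^2s^2$ and roots $0$ and $\alpha_k$.
The cutoff equals $1$ at $x$, so
\begin{equation}
\label{eq:H}
H(x)=\frac{A^2}{2\alpha_+}s(s-\alpha_k)\ge\frac{A^2s^2}{4\nu\alpha}.
\end{equation}
The coordinate $z=z_k+sZ$ is at most $z_{2K}$. Like every $z_j$ with $j\ge0$, it
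is an integer multiple of $h$. If $z_j<z<z_{j+1}$ for some $j$, then
$h_j=\nu h$, and~\eqref{eq:gap} gives $F(x)=f_j\ge f_k-\eta'ms$.

Otherwise, $z=z_j$ for some $j>k$. Then $f_j=f_k-\eta'ms$ and
$s=\alpha_k+\dots+\alpha_{j-1}$. The difference $j-k$ is odd, for otherwise
$\nu+1$ would divide $s/\alpha$, which is a power of $\nu$. Consider
\[
x-x_j=\sum_{i=k}^{j-1}\alpha_i(d_k-d_i).
\]
Its $z$-component is zero. Its $u$-component is a nonnegative multiple of
$(-1)^k$, and so is that of $v_j$, because $j-k$ is odd. Its $w$-component has
modulus at most $s(j-k)Z|\zeta-1|\le2As^2/\alpha$. By~\eqref{eq:node}
and~\eqref{eq:v}, $F(x)\ge f_k-\eta'ms-o(A^2)s^2/\alpha$, uniformly in $k$ and
$s$.

In both cases, \eqref{eq:H} and $s\ge\nu\alpha$ give
\[
f(x)\ge f_k-\eta'ms+\frac{A^2s^2}{8\nu\alpha}
\ge f_k-\eta'ms+\frac{A^2s}{8}\ge f_k-\eta ms .
\]
The stepsize $s$ is thus rejected. By induction, Algorithm~\ref{alg} started at
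$x_{-N}$ generates $x_{-N},\dots,x_K$, and all the gradient norms exceed
$\epsilon$. Finally, $K\ge Z/(hm)$, and $\alpha_k\lesssim\epsilon^{1-q}$ for
$0\le k<K$.
\end{proof}

\subsection{Examples in two variables}

Two entries of the table remain on the half-line $q=1<p$.

\begin{lemma}
\label{le:2d}
Let $q=1<p$. There are examples on $\R^2$ of length $\gtrsim\epsilon^{-(1+p)}$
for PR and PRP+, and of length $\gtrsim\epsilon^{-2}\log(1/\epsilon)$ for FR.
\end{lemma}

\begin{proof}
We give sequences $(g_k,d_k)$ that obey the direction rule of
Algorithm~\ref{alg} and satisfy $\epsilon<\gamma_k\asymp\delta_k\lesssim1$,
$\gamma_{k+1}\lesssim\gamma_k$ and $\sum_km_k\lesssim1$. The first component of
$d_k$ will be $\gtrsim\delta_k$. Lemma~\ref{le:interp} then applies with
$x_{k+1}=x_k+d_k$, $v_k=g_k$, $f_0=0$ and $f_{k+1}=f_k-m_k$. It yields a
function on which all the unit steps are accepted.

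\emph{PR and PRP+.} Let $\gamma=2\epsilon$, and let $\beta=(1+\sqrt5)/2+o(1)$
solve $(\beta^2-\beta-1)/(\beta^2-1)=\gamma^{p-1}$. With $X=\sqrt{1-\beta/2}$
and $Y=\sqrt{\beta/2}$, set
\[
g_k=\gamma\big(X,\,-(-1)^kY\big),\qquad
d_k=\gamma\Big(\frac{X}{\beta-1},\,\frac{(-1)^kY}{\beta+1}\Big),\qquad
1\le k\le\epsilon^{-(1+p)} .
\]
Then $d_{k+1}=-g_{k+1}+\beta d_k$ and $\beta_{k+1}^{PR}=2Y^2=\beta$. Moreover,
$m_k=\gamma^{1+p}$ and $\delta_k^2/\gamma^2\to(\sqrt5-1)/2<1$,
so~\eqref{eq:test} holds. We take $d_0=-g_0$ to be the positive multiple of
$d_1+g_1$ whose length $s$ is given by the backward step~\eqref{eq:s}. Here
$B=\beta\delta_1$ and $a'=(m_1-\gamma^2)/B$, so $s/\gamma$ tends to a limit in
$(2,3)$.

\emph{FR.} Let $e_\pm=(\sqrt3/2,\pm1/2)$, $\Gamma=\epsilon^{2/(1+p)}$,
$\tau=\Gamma^{p-1}$, $\lambda=1/2+\tau$ and
$c=\|e_+-\lambda e_-\|=(3/4+\tau^2)^{1/2}$. We start from $g_0=-2\epsilon e_+$
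and maintain the form $d_k=s_k\gamma_k^2e_\pm$ with $s_k>0$.

If $1/(cs_k)\le\Gamma$, we take $g_{k+1}=(e_\pm-\lambda e_\mp)/(c^2s_k)$. The FR
formula then gives
\[
\gamma_{k+1}=\frac1{cs_k},\qquad d_{k+1}=\lambda s_k\gamma_{k+1}^2e_\mp,\qquad
\delta_{k+1}=\frac\lambda c\gamma_{k+1},\qquad
m_{k+1}=\frac{\lambda\tau}{c^2}\gamma_{k+1}^2 .
\]
Thus $\delta_{k+1}<\gamma_{k+1}$ and $m_{k+1}\ge\frac12\gamma_{k+1}^{1+p}$, and
the direction is kept.

If $1/(cs_k)>\Gamma$, then $s_k=o(1/\epsilon)$, and we begin a new cycle with
$g_{k+1}=-2\epsilon e_\pm$. Whether or not a restart occurs, $d_{k+1}$ has the
required form, with $s_{k+1}=(1+o(1))/(2\epsilon)$.

After the first step of a cycle, the gradient norm grows by the factor
$1/\lambda\in[3/2,2]$ at each step. A cycle therefore has
$\gtrsim\log(\Gamma/\epsilon)\gtrsim\log(1/\epsilon)$ iterations. It contributes
$\cO(\epsilon^2+\tau\Gamma^2)=\cO(\epsilon^2)$ to $\sum_km_k$. We use
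$\lceil\epsilon^{-2}\rceil$ cycles.
\end{proof}

\subsection{Main results}

\begin{theorem}
\label{th:low}
Let Assumption~\ref{as:par} hold, and fix a row of Table~\ref{tab}. There are
$L,\Delta,c,\epsilon_0>0$, depending only on $\eta,\theta,\sigma,\kappa,p,q$,
with the following property. For every $\epsilon\in(0,\epsilon_0]$, there are a
$C^\infty$ function of at most four variables and a starting point, satisfying
Assumptions~\ref{as:L} and~\ref{as:D}, on which Algorithm~\ref{alg} needs at
least $c\,\epsilon^{-E}$ iterations to achieve~\eqref{eq:eps}. For the first
row, this holds with a suitable sequence $\{\beta_k\}$. For FR with $q=1<p$, the
lower bound is $c\,\epsilon^{-2}\log(1/\epsilon)$.
\end{theorem}

\begin{proof}
An example for one of the formulas is also an example for arbitrary parameters.
Lemma~\ref{le:1d}(i) thus covers every case in which the claimed order is
$\epsilon^{-2}$. Lemmas~\ref{le:1d}(ii) and~\ref{le:2d} cover the other cases
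with $q\ge1$. The remaining cases are those of Section~\ref{subsec:helix}. There
$Z\asymp\epsilon^q$, and~\eqref{eq:scales} together with Lemma~\ref{le:steady}
gives the following orders.
\[
\begin{array}{l|c|c|c|c}
&\mbox{arbitrary}&\mbox{FR}&\mbox{PR, PRP+}&\mbox{HZ}\\\hline
m\asymp&\epsilon^{1+p}&\epsilon^2&\epsilon^{1+p}&\epsilon^{1+\bar p}\\
h\lesssim&\epsilon^{1+\bar p-q}&\epsilon^{2-q}&\epsilon&
\epsilon^{\min\{1+\bar p-q,\,(3-\bar p)/2\}}
\end{array}
\]
In each column $Z/(hm)\gtrsim\epsilon^{-E}$, and Lemma~\ref{le:fit} concludes
the proof.
\end{proof}

The same construction gives information on function evaluations and on
higher-order smoothness.

\begin{corollary}
\label{co:more}
Let Assumption~\ref{as:par} hold.
\begin{enumerate}
\item[(i)] If $q<1$ and $E>2$, the bound $\cO(\epsilon^{-E}\log(1/\epsilon))$ of
Corollary~\ref{co:evals} is attained.
\item[(ii)] Let $j\ge2$ be an integer, $q\le1/j$ and $p>1$. For PR and PRP+,
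there are examples of length $\gtrsim\epsilon^{-(1+p)}$ whose derivatives of
orders $1,\dots,j+1$ are bounded independently of $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the second assertion of Lemma~\ref{le:fit}. For (ii), use the
vectors of Lemmas~\ref{le:steady} and~\ref{le:launch} for $-N\le k\le1/m$. Apply
Lemma~\ref{le:interp} with $x_{k+1}=x_k+d_k$, $v_k=g_k$, $f_0=0$ and
$f_{k+1}=f_k-m_k$, so that unit steps are accepted on $F$. Here
$h_k\asymp r_k\asymp\gamma_k^q$ and $m_k\lesssim\gamma_kh_k$. For $i\le j+1$,
\eqref{eq:der} gives
$\|\nabla^iF\|\lesssim\max_k\gamma_k^{1-q(i-1)}\lesssim1$.
\end{proof}

\subsection{Interpretation of the complexity bounds}

Under Assumption~\ref{as:par}, we can say exactly when the overall order
of~\eqref{eq:CR} is sharp for arbitrary parameters. It is sharp if $p\le1$ or
$(1+p)/2\le q\le p$, and it can be improved in all other cases.

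The choice of formula changes the exponent. At $(p,q)=(3/4,0)$, the
bound~\eqref{eq:CR} has exponent $7/2$, whereas FR, PRP+ and HZ have exponents
$2$, $11/4$ and $23/8$. At $(p,q)=(3/2,0)$ it has exponent $5$, and the ranking
is reversed, with exponents $4$, $7/2$ and $3$. For fixed $q<1$, the exponent of
FR jumps from $2$ to $4-2q$ at $p=1$. This is where the test begins to admit, at
small gradients, the directions with $m_k=\gamma_k^2/2$, which leave $t_k$
unchanged in~\eqref{eq:FR}.

For $q=(1+p)/2$ and $p<1$, the term $\epsilon^{-(1+p)}$ in~\eqref{eq:CR} does
not reflect an asymptotic acceleration. Below the threshold~\eqref{eq:thr}, the
method is gradient descent. This does not conflict with the experiments
of~\cite{CR}, where that threshold is at most $10^{-8}$ and the tolerances are
larger.

\section{Conclusion}
\label{sec:conc}

We have bounded the iteration complexity of the restarted method of~\cite{CR}
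for all restart powers, both for arbitrary conjugate parameters and for four
classical formulas. When $1/\theta$ is an integer and $\sigma<1/2$, all these
bounds have the right order in $\epsilon$.

Our examples use the integrality of $1/\theta$ to locate the trial points, and
we have not proved sharpness for other backtracking factors. Our results also
concern a line search that starts from the unit stepsize, as in the analysis
of~\cite{CR}, whereas the experiments there start from twice the previous
stepsize. Finally, Corollary~\ref{co:more} shows that a Lipschitz Hessian does
not always bring the complexity back to $\epsilon^{-2}$. The exact exponents
under that assumption remain to be found.

\begin{thebibliography}{99}

\bibitem{AlBaali}
M.~Al-Baali. Descent property and global convergence of the Fletcher--Reeves
method with inexact line search. \emph{IMA J. Numer. Anal.}, 5:121--124, 1985.

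\bibitem{BOR}
A.~S. Berahas, M.~J. O'Neill, and C.~W. Royer. A line search framework with
restarting for noisy optimization problems. Preprint, 2025.

\bibitem{Guilty}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven
guilty'': Dimension-free acceleration of gradient descent on non-convex
functions. In \emph{Proceedings of ICML}, 2017.

\bibitem{CDHS}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CGT}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the complexity of steepest
descent, Newton's and regularized Newton's methods for nonconvex unconstrained
optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.

\bibitem{CR}
R.~Chan--Renous-Legoubin and C.~W. Royer. A nonlinear conjugate gradient method
with complexity guarantees and its application to nonconvex regression.
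arXiv:2201.08568, 2022.

\bibitem{Dai}
Y.-H. Dai. Convergence properties of the BFGS algorithm. \emph{SIAM J. Optim.},
13:693--701, 2002.

\bibitem{DFST}
S.~Das Gupta, R.~M. Freund, X.~A. Sun, and A.~Taylor. Nonlinear conjugate
gradient methods: worst-case convergence rates via computer-assisted analyses.
arXiv:2301.01530, 2023.

\bibitem{GN}
J.~C. Gilbert and J.~Nocedal. Global convergence properties of conjugate
gradient methods for optimization. \emph{SIAM J. Optim.}, 2:21--42, 1992.

\bibitem{HZ}
W.~W. Hager and H.~Zhang. A new conjugate gradient method with guaranteed
descent and an efficient line search. \emph{SIAM J. Optim.}, 16:170--192, 2005.

\bibitem{MMMC}
H.~Mohammad, M.~S. Muhammad, K.~Mohammed, and H.~Choi. A family of spectral
restart conjugate gradient methods with iterative complexity, and their
applications to image restoration. arXiv:2612.02940, 2026.

\bibitem{NKA}
A.~Neumaier, M.~Kimiaei, and B.~Azmi. Globally linearly convergent nonlinear
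conjugate gradients without Wolfe line search. Optimization Online, 2022.

\bibitem{Powell}
M.~J.~D. Powell. Nonconvex minimization calculations and the conjugate gradient
method. In \emph{Numerical Analysis}, Lecture Notes in Math. 1066, pages
122--141. Springer, 1984.

\end{thebibliography}

\end{document}
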